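# Exact Byzantine-Resilient Distributed Training with Constant Average Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replicating gradient computations is a standard defense against Byzantine workers. With $q$ adversaries among $K$ workers, recovering a gradient exactly requires $2q+1$ copies of every task. This cancels the speedup of the cluster when $q$ is proportional to $K$. Schemes with low redundancy, such as DETOX and Aspis, limit the fraction of distorted gradients but leave an error floor.

We show that exact training is much cheaper than exact gradients. Let an omniscient adversary control a fixed fraction $\alpha<1/2$ of the workers and choose them anew in every round. For smooth nonconvex losses split into $f\ge K\log^2K$ files, we give a deterministic protocol with constant average redundancy. It converges to true stationarity at the rate of fault-free gradient descent, and its running time is optimal among deterministic protocols. A coded version also has constant communication overhead, and a sampled version is optimal among randomized protocols up to logarithmic factors. The basis of these results is a tight bound: for $f\ge K$, deterministically tracking the gradient to within one step's change requires average redundancy $\Theta(1+(K/f)\log^2K)$. Finally, for convex losses at high accuracy, we prove that no protocol is substantially faster than one reliable machine.

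## I. Introduction and Background

Large models are commonly trained by a *parameter server* (PS) and $K$ workers. The PS splits the data into *files* and distributes them. The workers compute gradients on their files, and the PS combines the results into a model update. Ideally, this is $K$ times faster than training on one machine.

A faulty or compromised (*Byzantine*) worker may return any vector. The PS can defend itself by giving each file to $r$ workers. If $r\ge 2q+1$, majority voting removes the effect of $q$ adversaries, and no smaller redundancy guarantees an exact gradient [2]. However, the speedup falls to $K/(2q+1)$, which is a constant when a constant fraction of the cluster is faulty. If every round uses a small $r$, an adversary who knows the assignment can seize all copies of a few files in every round. The PS then minimizes the wrong function.

Konstantinidis, Vaswani and Ramamoorthy [1] study this adversary, which is omniscient and may move in every iteration. Their scheme *Aspis* uses many more files than workers and compares the workers' answers pairwise. Only a small fraction of the files is distorted. Still, each worker must upload $\binom{K-1}{r-1}$ gradients per iteration. Moreover, convergence is proved only to a neighborhood of the optimum, for strongly convex losses and i.i.d. data.

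We show that exact convergence and linear speedup can be achieved together against the same adversary. The gradient of a file changes slowly along the training path, so a false value can only drift slowly away from the last true one. Large errors take many iterations to build up, and rare rounds of high redundancy suffice to remove them. We combine logarithmically many levels of redundancy, each with its own period, at a constant average cost.

## II. Related Work and Summary of Contributions

### A. Related Work

*Robust aggregation* replaces the average of the workers' gradients by a robust statistic [6], [7]. When the workers hold different data, an error floor is unavoidable [8]. The floor disappears if every worker can sample the entire data set and uses variance reduction, as in Byz-VR-MARINA [16]. When $q=\Theta(K)$, however, the resulting time bound does not decrease with $K$.

A second category uses *redundancy*. DRACO [2] is exact with $r=2q+1$. Interaction and gradient computations at the PS reduce this to $q+1$ [9]. DETOX [3], ByzShield [4], Aspis [1] and LAD [5] allow small redundancy and accept a residual error. Encoding the data can be much cheaper than replication, but it requires polynomial or linear structure in the model [10], [11].

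A third category uses *history*, either by checking and banning workers [12], [13] or by averaging each worker's messages over time [14]. These guarantees concern a fixed set of adversaries. The method of [15] retains its rate when the set changes in a limited number of rounds. In our setting it may change in every round.

Several of our tools are borrowed. The agreement graph and the use of many files come from [1]. Discarding a matching of disputes is familiar from secure computation [26], and our assignments are standard random dispersers [25]. Clipping around an earlier estimate appears in [14], and a clipping radius proportional to the movement of the model appears in [17]. Recursive and nested gradient estimates were developed for variance reduction [18], [19], and coding across coordinates appears in [28]. Our contribution is to vary the redundancy across time scales, to show that this gives exact convergence, and to determine its optimal cost.

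### B. Contributions

We call the protocol *Sakos*. For $q=\lfloor\alpha K\rfloor$ with fixed $0<\alpha<1/2$, our results are as follows.

- Along the path of any optimizer, Sakos estimates the gradient with error at most the smoothness constant times a weighted average of the recent step lengths (Theorem 1). Its average redundancy is $O(1+(K/f)\log^2K)$. This is optimal for $f\ge K$, including the power of the logarithm (Theorem 5).
- Gradient descent with these estimates converges at the fault-free rate with no error floor (Theorem 2). No convexity or similarity between files is assumed. The average upload can be reduced to $O(1)$ gradients per worker and iteration (Theorem 3).
- With sampling, we attain the optimal fault-free parallel time up to logarithmic factors and an unavoidable start-up cost (Theorems 4 and 6(a)).
- For convex losses at high accuracy, full replication is optimal up to logarithmic factors (Theorem 6(b)).

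**Table I.** Time to find an $\varepsilon$-stationary point when $q=\lfloor\alpha K\rfloor$. The quantity $T_\varepsilon$ is defined in Section III. Constants and an additive $O(f)$ are omitted.

| Scheme | Time |
|---|---|
| DETOX, ByzShield, Aspis, LAD with small $r$ | error floor |
| DRACO [2] with gradient descent | $fT_\varepsilon$ |
| Byz-VR-MARINA [16], best batch size | $f^{2/3}T_\varepsilon$ |
| SPIDER [18] replicated on all workers | $\sqrt f\,T_\varepsilon$ |
| **Sakos** | $(f/K+\log^2K)\,T_\varepsilon$ |
| **Sakos with sampling** | $\tilde O((1+\sqrt f/K)\,T_\varepsilon)$ |
| Gradient descent, no adversaries | $(1+f/K)\,T_\varepsilon$ |
| SPIDER, no adversaries | $(1+\sqrt f/K)\,T_\varepsilon$ |

## III. Distributed Training Formulation

The data set is split into $f\ge2$ fixed files. File $i$ has loss $F_i:\mathbb R^d\to\mathbb R$, and the objective is
$$F(\mathbf w)=\frac1f\sum_{i=1}^fF_i(\mathbf w).$$
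We assume that each $F_i$ is $L$-smooth, i.e., $\nabla F_i$ is $L$-Lipschitz, and that the PS knows $L$. For the convergence results we also assume $F(\mathbf w_0)-\inf F\le\Delta$. A point is *$\varepsilon$-stationary* if $\|\nabla F(\mathbf w)\|\le\varepsilon$. We write $T_\varepsilon=L\Delta/\varepsilon^2$ and assume $T_\varepsilon\ge2$. Fault-free gradient descent finds such a point in $O(T_\varepsilon)$ iterations.

**Training:** In each *round*, the PS gives every worker a list of gradients $\nabla F_i(\mathbf w)$ to evaluate, and each worker returns one message. Any file may be assigned to any worker. Honest workers return identical values for the same task. The PS is reliable and evaluates no gradients.

**Metrics:** The *load* of a round is the largest number of evaluations given to one worker. The *time* of a protocol is the sum of its loads. Its *work* is the total number of evaluations, which is at most $K$ times the time. An average load of $l$ per iteration corresponds to *average redundancy* $Kl/f$.

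Throughout, $1\le q<K/2$ and $s=K-2q$. In the *proportional regime*, $q=\lfloor\alpha K\rfloor$ for a fixed $\alpha\in(0,1/2)$, and hidden constants may depend on $\alpha$.

### A. Task Assignment

We need assignments in which every set of $s$ workers covers almost all tasks. Define
$$\eta(u,b)=e^{1-u/2}+\frac{4K}{ub}.$$

**Lemma 1.** *For $b$ tasks and any $u\ge1$, there is an assignment of load at most $\lceil ub/s\rceil$ in which every set of $s$ workers jointly holds all but an $\eta(u,b)$ fraction of the tasks.*

A random assignment has this property with probability at least $1-e^{-K}$. We fix a good assignment once and make it public. All proofs appear in the Appendix.

We also use an *exact assignment*. List each file $2q+1$ times in a row and deal the list to the workers cyclically. The load is
$$l_{\rm ex}=\lceil(2q+1)f/K\rceil,$$
and every set of $s$ workers holds every file.

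## IV. Adversarial Attack Model

We consider the strongest attack of [1], called ATT-2 there. The adversary knows the losses, the protocol and the entire history, and has unlimited computing power. In each round it sees the assignment, selects at most $q$ workers, and replaces their messages arbitrarily. A missing or malformed vector is read as zero.

In Theorems 1–3 the PS is deterministic, so the adversary also knows every future assignment. In Theorem 4 the PS draws fresh samples in each round, and the adversary sees them before it selects the workers for that round.

**Remark 1.** Exposing a worker in one round says nothing about that worker in the next. The adversary can therefore lie in every round without penalty.

## V. Defense Strategy in Sakos

### A. Detection Rule

Two workers *disagree* in a round if they return different values for a common task. The PS greedily finds a maximal matching of disagreeing pairs and discards all matched workers for that round. The remaining workers form a clique in the agreement graph of [1]. For each task, the PS takes the common value returned by its remaining holders, or zero if there are none. No maximum clique is needed.

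**Lemma 2.** *Under any attack, this rule decodes all but an $\eta(u,b)$ fraction of the tasks correctly for the assignment of Lemma 1. It decodes all tasks correctly for the exact assignment.*

### B. Motivation for Several Levels

The PS does not know which decoded values are wrong. It does know that a file's gradient changes by at most $L\rho$ in a step of length $\rho$. By enforcing this bound, it can limit the error of a file that has been controlled for $p$ iterations to $2pL\rho$.

Doubling the parameter $u$ reduces the fraction of controlled files by about one half or more. Hence, we can let the smaller set of files drift for twice as long. Each doubling then contributes a comparable amount to the error and to the average cost. With about $\log K$ levels, one logarithmic factor is lost in each. Taking $f\ge K\log^2K$ absorbs both, because the term $4K/(uf)$ is then small.

### C. Aggregation Rule

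Let $m=\lceil\log_2(2q+1)\rceil$, and let $M$ be the smallest power of two with $M\ge m$. Set
$$u=\max\{8,\ 64Km^2/f\},\qquad p_k=2^k\min\{2^k,M\}\quad(0\le k\le m).$$
Level $k<m$ uses the assignment of Lemma 1 for $f$ tasks with parameter $2^ku$. Level $m$ uses the exact assignment. Note that $p_0=1$ and that $p_k$ divides $p_{k+1}$.

**Algorithm 1: Sakos gradient estimate at iteration $t\ge0$.**

1. Let $k$ be the largest level such that $p_k$ divides $t$.
2. Run one round at $\mathbf w_t$ with the assignment of level $k$. Apply the detection rule to obtain $\hat{\mathbf g}_{t,i}$ for every file $i$.
3. If $k=m$, set $\mathbf v_{t,i}=\hat{\mathbf g}_{t,i}$.
4. If $k<m$, let the *parent* of $t$ be $t^-=p_{k+1}\lfloor t/p_{k+1}\rfloor$. Let $\mathbf v_{t,i}$ be the projection of $\hat{\mathbf g}_{t,i}$ onto the ball with center $\mathbf v_{t^-,i}$ and radius $L\|\mathbf w_t-\mathbf w_{t^-}\|$.
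5. Return $\mathbf v_t=\frac1f\sum_i\mathbf v_{t,i}$.

The PS runs in polynomial time and stores one table of $f$ vectors per level.

**Example 1.** For $q=3$, the periods are $1,4,16,32$. Iteration 23 is clipped against iteration 20, which was clipped against iteration 16. That iteration was clipped against the exact round at iteration 0. Values sent in iterations 21 and 22 are never used as centers.

Let $\rho_t=\|\mathbf w_{t+1}-\mathbf w_t\|$, with $\rho_t=0$ for $t<0$.

**Theorem 1.** *There are weights $\omega_1,\omega_2,\ldots\ge0$, known to the PS and with $\sum_a\omega_a\le1$, such that for every sequence of models, every attack and every $t$,*
$$\|\mathbf v_t-\nabla F(\mathbf w_t)\|\le\bar E_t:=L\sum_{a\ge1}\omega_a\rho_{t-a}.\tag{1}$$
*Iteration 0 has load $l_{\rm ex}$. For every $T$, the average load of iterations $1,\dots,T$ is at most*
$$\frac{32\max\{f,\ 8Km^2\}}{K-2q}.\tag{2}$$

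**Remark 2.** If all steps have length at most $\rho$, the error is at most $L\rho$. This is the guarantee of a correct gradient that is one iteration old. For $f\ge8Km^2$, the average redundancy is at most $32/(1-2q/K)$, however large $q$ is.

## VI. Convergence Results

The error in (1) vanishes as the steps become short. This is what removes the error floor.

**Theorem 2.** *Run Algorithm 1 with $\mathbf w_{t+1}=\mathbf w_t-\mathbf v_t/(2L)$. Under every attack,*
$$\sum_{t=0}^\infty\|\nabla F(\mathbf w_t)\|^2\le4L\Delta.$$
*Moreover, the test $\|\mathbf v_t\|+\bar E_t\le\varepsilon$ succeeds at some $t\le36T_\varepsilon$ and certifies that $\mathbf w_t$ is $\varepsilon$-stationary. The total time until then is*
$$l_{\rm ex}+O\!\left(\frac{f+K\log^2(2q+1)}{K-2q}\,T_\varepsilon\right).$$

In particular, $\nabla F(\mathbf w_t)\to0$. If $F$ is strongly convex, the iterates converge to its exact minimizer.

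### A. Communication Cost

In Algorithm 1, a worker uploads one gradient per assigned file. The authors of [1] identify this cost as a limitation of Aspis. We remove it by merging files at the frequent levels and by letting the holders of a task send short coded pieces of its gradient.

**Theorem 3.** *In the proportional regime, suppose that $d\ge K$ and that $KM^2$ divides $f$. There is a deterministic protocol with one round per iteration that satisfies (1), and hence the convergence and stopping guarantees of Theorem 2. After iteration 0, each worker on average evaluates $O(f/K)$ file gradients and uploads $O(d)$ numbers per iteration. In iteration 0, these costs are $f$ and $O(d\log^2K)$.*

Thus, after the first round, computation, communication and the number of rounds are all within constant factors of the bounds for fault-free gradient descent.

### B. Sampling

When $f$ is large, sampling is faster than full gradient descent even without adversaries. Our approach preserves this advantage.

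**Theorem 4.** *Let $0<\delta<1$ and $\Lambda=\ln(12T_\varepsilon/\delta)$. There is a randomized protocol that, under every attack, returns an $\varepsilon$-stationary point with probability at least $1-\delta$ in time*
$$l_{\rm ex}+O\!\left(\frac{(K+\sqrt{f\Lambda})\log^2f}{K-2q}\,T_\varepsilon\right).$$

## VII. Redundancy Evaluation

We first consider defenses that, like Algorithm 1, supply gradients to an arbitrary optimizer. A *tracker* receives models $\mathbf w_0,\mathbf w_1,\dots$ one at a time, with steps of length at most $\rho>0$. In iteration $t$ it may run any finite number of rounds, with evaluations at any of $\mathbf w_0,\dots,\mathbf w_t$. It must then output a vector within $L\rho$ of $\nabla F(\mathbf w_t)$, for all $L$-smooth losses and all attacks.

**Theorem 5.** *There is an absolute constant $c>0$ such that the following holds for $f\ge q$, every deterministic tracker and every sufficiently large $T$. Let $W$ be the worst-case average work over the first $T$ iterations.*

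*(a) $W\ge c\,(f+q\log^2q)$.*

*(b) If every round has at most $B$ evaluations, where $q\le B\le qf$, then $W\ge c\,q^2f/(B\log f)$.*

By Theorems 1 and 5(a), the optimal average redundancy of tracking in the proportional regime with $f\ge K$ is
$$\Theta\!\left(1+\frac Kf\log^2K\right).$$
With one file per worker it is $\Theta(\log^2K)$, and constant redundancy is possible exactly when $f=\Omega(K\log^2K)$. Part (b) shows that occasional long rounds are necessary. For $f=K$, polylogarithmic average redundancy requires some rounds of load $K/\mathrm{polylog}\,K$.

The next bounds apply to every training protocol, even one with private randomness.

**Theorem 6.** *Consider a protocol with work at most $W$ that succeeds with probability at least $2/3$ on every instance and under every attack.*

*(a) If it finds an $\varepsilon$-stationary point, then $W\ge(q+1)f/3$.*

*(b) Suppose that the $F_i$ are convex and that queries and output lie in the ball $\|\mathbf w\|\le R$. Suppose that the protocol minimizes $F$ on this ball to within $\varepsilon\le LR^2/(64f)$. Then, in sufficiently high dimension,*
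$$W\ge\frac{q+1}{512}\sqrt{\frac{fLR^2}{\varepsilon}}.$$

To interpret part (a), we recall three fault-free lower bounds for finding $\varepsilon$-stationary points with $L$-smooth components. They hold in high dimension when $T_\varepsilon$ and $f$ exceed absolute constants.

- Deterministic methods need $\Omega(fT_\varepsilon)$ evaluations [20, Theorem 3.6].
- Randomized methods with a small constant failure probability need $\Omega(\sqrt f\,T_\varepsilon)$ evaluations [21, Theorem 3.1].
- Such methods need $\Omega(T_\varepsilon)$ rounds even with parallel queries. This is the noiseless case of the batch-query construction in [22].

Combining these with Theorems 2, 4 and 6(a) gives the optimal times in the proportional regime:
$$\Theta\!\left(f+\frac fK\,T_\varepsilon\right)\quad\text{for deterministic protocols with } f\ge K\log^2K,$$
$$\tilde\Theta\!\left(f+\Big(1+\frac{\sqrt f}K\Big)T_\varepsilon\right)\quad\text{for randomized protocols.}$$
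Up to the stated factors, the adversary adds only the time of one pass over the data.

**Remark 3.** The convex case is different. In the range of Theorem 6(b), one reliable machine needs only $\tilde O(\sqrt{fLR^2/\varepsilon})$ evaluations [24]. Running its algorithm on $2q+1$ workers with majority voting is therefore work-optimal up to logarithmic factors. In the proportional regime, the cluster has essentially no worst-case speedup over that machine.

## VIII. Conclusions and Future Work

Redundancy $2q+1$ is necessary for one exact gradient, but it need not be paid in every iteration. For smooth nonconvex training, constant average redundancy gives exact convergence against an omniscient adversary that moves in every round.

The results have several limitations. The constants are large, so the gain over DRACO appears only for large $q$, and we report no experiments. The PS needs a valid smoothness bound for every file and memory for $O(f\log(2q+1))$ gradients. The bound of $q$ corrupted messages must also hold in the long rounds. Finally, Theorem 5 concerns tracking. It remains open whether a method that chooses its own iterates can avoid the $\log^2K$ factor when $f=K$.

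## IX. Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Let $l=\lceil ub/s\rceil$ and $D=\lceil\eta(u,b)\,b\rceil$. If $l\ge b$, give every task to every worker. If $D>b$, there is nothing to prove. Otherwise, give each worker an independent, uniformly random set of $l$ tasks.

A fixed set of $s$ workers misses a fixed set of $D$ tasks with probability at most $(1-D/b)^{ls}\le e^{-uD}$. The definition of $\eta$ gives $eb/D\le e^{u/2}$ and $uD\ge4K$. Hence, the probability that some $s$ workers miss some $D$ tasks is at most
$$2^K(eb/D)^De^{-uD}\le2^Ke^{-uD/2}\le2^Ke^{-2K}<e^{-K}.\tag{3}$$
Outside this event, every $s$ workers miss at most $D-1<\eta(u,b)\,b$ tasks. ∎

*Lemma 2.* Every matched pair contains an adversary, so at most $q$ honest workers are discarded. At least $K-2q=s$ honest workers remain. Since the matching is maximal, no two remaining workers disagree. Every task held by a remaining honest worker is therefore decoded correctly. The claim follows from the covering property of the assignment. ∎

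### B. Proof of Theorem 1

Write $\eta_k=\eta(2^ku,f)$ for $k<m$. Let
$$e_{t,i}=\|\mathbf v_{t,i}-\nabla F_i(\mathbf w_t)\|,\qquad E_t=\frac1f\sum_ie_{t,i}.$$
The left side of (1) is at most $E_t$, and $E_t=0$ when $t$ has level $m$.

**One clipping step.** Let $t$ have level $k<m$, and let $G=L\|\mathbf w_t-\mathbf w_{t^-}\|$ be the clipping radius. By smoothness,
$$\|\nabla F_i(\mathbf w_t)-\mathbf v_{t^-,i}\|\le e_{t^-,i}+G.$$
Thus, the true gradient is within $e_{t^-,i}$ of the ball. If file $i$ is decoded correctly, then $e_{t,i}\le e_{t^-,i}$. In every case $\mathbf v_{t,i}$ lies in the ball, so $e_{t,i}\le e_{t^-,i}+2G$. Lemma 2 now gives
$$E_t\le E_{t^-}+2\eta_kL\|\mathbf w_t-\mathbf w_{t^-}\|.\tag{4}$$

**The chain of parents.** Follow parents from $t$ until level $m$ is reached. The levels strictly increase along this chain. Since the periods divide one another, the parent of a chain element of level $k$ is the largest multiple of $p_{k+1}$ not exceeding $t$. The element and its parent both lie in $(t-p_{k+1},t]$. Applying (4) along the chain yields
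$$E_t\le2L\sum_{k<m}\eta_k\sum_{a=1}^{p_{k+1}}\rho_{t-a}.$$
This is (1) with
$$\omega_a=2\sum_{k<m:\ p_{k+1}\ge a}\eta_k,\qquad\sum_a\omega_a=2\sum_{k<m}\eta_kp_{k+1}.\tag{5}$$

**The total weight.** We bound the two terms of $\eta_k$ separately. Since $u\ge8$ and $p_{k+1}\le4^{k+1}$, the exponential terms contribute at most
$$2\sum_{k\ge0}4^{k+1}e^{1-2^{k+2}}=8e^{-3}+32e^{-7}+\dots<\tfrac12.\tag{6}$$
Since $p_{k+1}\le2^{k+1}M$ and $M\le2m$, the other terms contribute at most
$$\frac{16KmM}{uf}\le\frac{32Km^2}{uf}\le\frac12.$$

**The load.** We have $uf/s\ge64$ and $2q+1\le2^m$. So every level $k\le m$ has load at most $2^kuf/s+1\le\frac43\cdot2^kuf/s$. Level $k$ occurs at most $T/p_k$ times in iterations $1,\dots,T$. Moreover,
$$\sum_{k=0}^m\frac{2^k}{p_k}\le1+\sum_{k=1}^m\Big(2^{-k}+\frac1M\Big)\le3.\tag{7}$$
The average load is therefore at most $4uf/s$, which equals (2). ∎

### C. Proof of Theorem 2

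Let $\mathbf g_t=\nabla F(\mathbf w_t)$. We use smoothness, the bound (1), and the identity $2\langle\mathbf g_t,\mathbf v_t\rangle=\|\mathbf g_t\|^2+\|\mathbf v_t\|^2-\|\mathbf v_t-\mathbf g_t\|^2$. They give
$$F(\mathbf w_{t+1})\le F(\mathbf w_t)-\frac1{4L}\Big(\|\mathbf g_t\|^2+\tfrac12\|\mathbf v_t\|^2-\bar E_t^2\Big).\tag{8}$$
Here $L\rho_t=\|\mathbf v_t\|/2$. Since $\sum_a\omega_a\le1$, the Cauchy–Schwarz inequality gives $\bar E_t^2\le\sum_a\omega_a(L\rho_{t-a})^2$. Hence, for every $T$,
$$\sum_{t<T}\bar E_t^2\le\frac14\sum_{t<T}\|\mathbf v_t\|^2.\tag{9}$$
Summing (8) and applying (9), we obtain
$$\sum_{t<T}\Big(\|\mathbf g_t\|^2+\tfrac14\|\mathbf v_t\|^2\Big)\le4L\Delta.$$
This proves the first claim and shows that $\sum_t\|\mathbf v_t\|^2\le16L\Delta$. By (9) and the triangle inequality in $\ell_2$,
$$\sum_t(\|\mathbf v_t\|+\bar E_t)^2\le\tfrac94\cdot16L\Delta=36L\Delta.$$
The test can therefore fail at most $36T_\varepsilon$ times. When it succeeds, (1) gives $\|\mathbf g_t\|\le\varepsilon$. The time bound follows from (2). ∎

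### D. Proof of Theorem 3

Let $\gamma=s/K\ge1-2\alpha$.

**Coding one task.** Split the task's gradient into $\kappa\le K$ blocks of length $\lceil d/\kappa\rceil\le2d/\kappa$, padding with zeros. Regard the blocks as the coefficients of a vector polynomial of degree less than $\kappa$. If worker $j$ holds the task, it uploads the value of this polynomial at $j$.

The *margin* of a task is its number of honest holders minus its number of adversarial holders. A Reed–Solomon code of length $n$ and dimension $\kappa$ corrects $\lfloor(n-\kappa)/2\rfloor$ errors. So the PS recovers the gradient whenever the margin is at least $\kappa$. It uses zero if decoding fails. We assume exact real arithmetic here.

**The assignment.** We claim that for $b\ge K$ tasks and any $u\ge1$, there are an assignment of load $l=O(ub/K)$ and a dimension $\kappa\le K$ with two properties. First, $l/\kappa=O(b/K)$. Second, under every attack, all but an $\eta(u,b)$ fraction of the tasks have margin at least $\kappa$.

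If $\lceil16ub/(\gamma^2K)\rceil\ge b$, give all tasks to all workers and take $\kappa=s$. Otherwise, set
$$l=\lceil16ub/(\gamma^2K)\rceil,\qquad\kappa=\lceil8u/\gamma\rceil\le K,$$
and give each worker an independent random set of $l$ tasks. The bounds on $l$ and $l/\kappa$ hold in both cases.

It remains to check the margins in the second case. It suffices to consider exactly $q$ adversaries. Fix them, and fix $D$ tasks, with $D$ as in the proof of Lemma 1. The number $Z$ of these tasks held by one worker is hypergeometric. By [27, Theorem 4], for every real $\lambda$,
$$\mathbb Ee^{\lambda Z}\le\exp\big((lD/b)(e^\lambda-1)\big).$$
Let $X$ be the sum of the $D$ margins and take $\lambda=\gamma/4$. Using $e^{\pm\lambda}-1\le\pm\lambda+\lambda^2$, we get
$$\mathbb Ee^{-\lambda X}\le\exp\Big(\frac{lDK}b(\lambda^2-\gamma\lambda)\Big)\le e^{-3uD}.$$
If all $D$ margins are less than $\kappa$, then $X\le8uD/\gamma$. By Markov's inequality, this has probability at most $e^{2uD}e^{-3uD}=e^{-uD}$. The union bound (3) proves the claim.

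**Merging files.** At level $k$, partition the files into
$$b_k=K\min\{2^{\lceil3k/2\rceil},M^2\}$$
equal *bundles*, with each partition refining the previous one. A task is the average gradient of a bundle, which is $L$-Lipschitz. Level $k<m$ uses the claim with $b_k$ tasks and parameter $256\cdot2^k$. At level $m$, all workers hold all bundles and $\kappa=s$, so decoding is exact.

In Step 4 of Algorithm 1, the center for a bundle is now the average of the parent's estimates for its sub-bundles. Averaging does not increase the mean error. Hence, (4) and (5) hold with $\eta_k=\eta(256\cdot2^k,b_k)$. By (6),
$$\sum_a\omega_a\le\frac12+\frac1{16}\sum_{k<m}\frac{\min\{2^{k+1},M\}}{b_k/K}\le\frac12+\frac1{16}\Big(2\sum_{k\ge0}2^{-k/2}+\frac mM\Big)\le1.$$
This proves (1).

**Costs.** Level $k$ costs each worker $O(2^kf/K)$ file gradients. This includes $k=m$, because $2^m=\Omega(K)$. By (7), the average is $O(f/K)$.

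The upload at level $k$ is $O(db_k/K)$, which for iteration 0 is $O(dM^2)$. The ratio $b_k/(Kp_k)$ is at most $2\cdot2^{-k/2}$ when $2^k\le M$, and at most $M/2^k$ otherwise. These ratios have a bounded sum, so the average upload is $O(d)$. ∎

### E. Proof of Theorem 4

We use normalized steps, as in [18]. Given an estimate $\mathbf v_t$, the PS stops if $\|\mathbf v_t\|\le3\varepsilon/4$. Otherwise, it moves a distance $\rho=\varepsilon/(4L)$ in the direction $-\mathbf v_t$. It runs for at most $12T_\varepsilon$ iterations.

Suppose that every estimate has error at most $\varepsilon/4$. Then each move decreases $F$ by at least
$$\rho\varepsilon/2-L\rho^2/2=3\varepsilon^2/(32L).$$
So the PS stops within the allowed number of iterations, at an $\varepsilon$-stationary point.

**The estimates.** Let $H=\lceil\log_2f\rceil$. If $2^H$ divides $t$, use the exact assignment. Otherwise, let $2^k$ be the largest power of two dividing $t$, and define
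$$\mathbf y_i=\nabla F_i(\mathbf w_t)-\nabla F_i(\mathbf w_{t-2^k}),\qquad G=2^k\varepsilon/4,\qquad\xi=\frac1{H2^k}.$$
By smoothness, $\|\mathbf y_i\|\le G$.

Let $b=\min\{f,\lceil24\Lambda/\xi^2\rceil\}$. If $b=f$, the tasks are all the $\mathbf y_i$. Otherwise, they are $b$ independent uniform samples from the $\mathbf y_i$, drawn after $\mathbf w_t$ is fixed. The expected error of the sample mean is at most $G/\sqrt b$, and changing one sample changes this error by at most $2G/b$. By the bounded differences inequality, the error is at most
$$G(1+\sqrt{2\Lambda})/\sqrt b\le\xi G/2,$$
except with conditional probability $e^{-\Lambda}$.

Assign the tasks by Lemma 1 with $u=2\ln(8e/\xi)+32K/(\xi b)$, so that $\eta(u,b)\le\xi/4$. Project each decoded value onto the ball of radius $G$ about zero. Correct values are unchanged, so by Lemma 2 any attack changes the mean by at most $2G\cdot\xi/4$. Let $\mathbf v_t$ be $\mathbf v_{t-2^k}$ plus the mean of the projected values.

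By a union bound, with probability at least $1-\delta$ every increment has error at most $\xi G=\varepsilon/(4H)$. Each $\mathbf v_t$ is an exact gradient plus at most $H$ increments, so its error is at most $\varepsilon/4$.

**Time.** A task costs two evaluations. A round with index $k$ therefore has load $O((bH+KH2^k)/s)$, and it occurs in at most a $2^{-k}$ fraction of the iterations. Splitting the following sum where its two arguments cross gives
$$\sum_k\min\{f2^{-k},\ 25\Lambda H^22^k\}=O(H\sqrt{f\Lambda}).$$
The average load of these rounds is thus $O(H^2(\sqrt{f\Lambda}+K)/s)$. Exact rounds after iteration 0 add at most $f/2^H\le1$ per iteration. ∎

### F. Proof of Theorem 5

By scaling, take $L=\rho=1$. Let $d=1$ and $w_t=t$. In the *null run*, all losses and all reported gradients are zero. It suffices to bound the average work of this run, which we again call $W$. Let $V_t$ be its work in iteration $t$.

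Fix an iteration $\tau$ and nonnegative integer *ages* $a_1,\dots,a_f$ with mean $\bar a$. Call the ages *hideable* if, in every round of every iteration $t\le\tau$ of the null run, at most $q$ evaluations concern files with $a_i>\tau-t$. We claim that
$$\text{hideable ages satisfy }\bar a\le1.\tag{10}$$
To see this, take $F_i'(w)=\sigma(a_i-|w-\tau|)_+$ with a common sign $\sigma$. An evaluation in iteration $t\le\tau$ can be nonzero only if $a_i>\tau-t$. The adversary corrupts the workers with such evaluations and reproduces the null run. The output at $\tau$ is then the same for both signs, while $F'(\tau)=\sigma\bar a$. This proves (10).

**Part (a), the term $f$.** Give age 2 to each file not evaluated in iterations $\tau-1$ and $\tau$, and age 0 to the others. By (10), at least $f/2$ files are evaluated in these two iterations. Hence, $W\ge f/6$.

Since $f\ge q$, this also settles bounded $q$. From now on, assume that $q$ is large and that $W\le q\log_2^2q$.

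**Part (a), random ages.** Let $J=\lfloor\frac15\log_2q\rfloor$ and $N=2^J$, and assume $T\ge2N$. For $\tau\ge N$ and $1\le a\le N$, define
$$\pi_\tau(a)=\frac q{2\max\{q,V_{\tau-a+1},\dots,V_\tau\}}.$$
This is nonincreasing in $a$. Call a file *heavy* if it is evaluated more than $\sqrt q$ times in iterations $\tau-N+1,\dots,\tau$. Let $h_\tau$ be the number of heavy files, and give them age 0. Give the other files independent ages in $\{0,\dots,N\}$ with $\Pr(a_i\ge a)=\pi_\tau(a)$.

In iteration $\tau-a+1$, the number of evaluations to be hidden has mean at most $q/2$ and variance at most $q^{3/2}/2$. By Chebyshev's inequality, it exceeds $q$ with probability at most $2/\sqrt q$. So the ages are hideable except with probability $2N/\sqrt q$. Since $\bar a\le N$ always, (10) gives
$$\Big(1-\frac{h_\tau}f\Big)\sum_{a=1}^N\pi_\tau(a)=\mathbb E\,\bar a\le1+\frac{2N^2}{\sqrt q}.$$
Now choose $\tau$ uniformly from $\{N,\dots,T-1\}$. Then $\mathbb E_\tau h_\tau\le2NW/\sqrt q$. Since $N^2\le q^{2/5}$ and $W/f\le\log_2^2q$, for large $q$ we have
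$$\mathbb E_\tau\sum_{a=1}^N\pi_\tau(a)\le1+\frac{2N^2}{\sqrt q}\Big(1+\frac Wf\Big)\le2.\tag{11}$$

**Part (a), summing over scales.** For $1\le j\le J$, let
$$S_j=\{t<T:V_t>2^jq\},\qquad\nu_j=\frac{|S_j|}T+\frac1N.$$
For each $t$, we have $\sum_{j:\,t\in S_j}2^j\le2V_t/q$. Therefore,
$$\sum_{j=1}^J2^j\nu_j\le2W/q+2.\tag{12}$$

If the interval $[\tau-a+1,\tau]$ avoids $S_j$, then $\pi_\tau(a)\ge2^{-j-1}$. Applying this to the smallest such $j$ gives
$$\pi_\tau(a)\ge\frac14\sum_{j=1}^J2^{-j}\,\mathbf 1\{[\tau-a+1,\tau]\cap S_j=\emptyset\}.$$
The interval meets $S_j$ with probability at most $2a\nu_j$. This is at most $1/2$ for every $a\le1/(4\nu_j)$, and all such $a$ are at most $N$. Summing over these $a$ and using (11), we get
$$2\ge\frac14\sum_{j=1}^J2^{-j}\Big(\frac1{8\nu_j}-\frac12\Big),\qquad\text{so}\qquad\sum_{j=1}^J\frac1{2^j\nu_j}\le68.$$
Together with (12), the Cauchy–Schwarz inequality yields $J^2\le68(2W/q+2)$. Thus, $W=\Omega(q\log^2q)$.

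**Part (b).** Now let $N=\lceil16B/q\rceil\le17f$ and $\beta=q/(6\ln(qfN))$. We show that any $N$ consecutive iterations, ending at some $\tau$, have work at least $3f\beta/4$. We may assume that their work is less than $qf$, so they contain fewer than $qf$ nonempty rounds.

Call a file heavy if one of these rounds evaluates it more than $\beta$ times, and let $h$ be the number of heavy files. Independently give each other file age $N$ with probability $q/(2B)$. All remaining ages are 0.

In each round, the number of evaluations to be hidden is a sum of independent terms in $[0,\beta]$ with mean at most $q/2$. By the Chernoff bound, it exceeds $q$ with probability at most $e^{-q/(6\beta)}=1/(qfN)$. The ages are thus hideable except with probability $1/N$. By (10),
$$8(1-h/f)\le\mathbb E\,\bar a\le2.$$
Hence, $h\ge3f/4$, and the work is at least $3f\beta/4$. Summing over disjoint windows gives $W=\Omega(f\beta/N)=\Omega(q^2f/(B\log f))$. ∎

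### G. Proof of Theorem 6

We may assume that the protocol halts within $W$ evaluations on every sequence of replies.

**Part (a).** Let $d=1$ and $w_0=0$. Choose a file $I$ and a sign $\sigma$ uniformly, and set
$$F_i(w)=\tfrac L2w^2-2\sigma\varepsilon fw\,\mathbf 1\{i=I\}.$$
The initial gap is $2\varepsilon^2/L\le\Delta$. The two signs have disjoint sets of $\varepsilon$-stationary points.

Whenever at most $q$ workers hold file $I$ in a round, the adversary makes them report $Lw$. Fix the coins of the PS, and consider the run in which every report is $Lw$. At most $W/(q+1)$ files are ever held by more than $q$ workers in one round of this run. Unless $I$ is among them, the output does not depend on $\sigma$. The success probability is therefore at most $\frac12+\frac W{2(q+1)f}$, which proves (a).

**Part (b), the instance.** We use a randomly rotated chain with flat regions, following [23]. Its links are distributed among the files, as in [29], [30]. Set
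$$N=\Big\lfloor\sqrt{LR^2/(64f\varepsilon)}\Big\rfloor\ge1,\qquad y_0=R/\sqrt N,\qquad\zeta=y_0/(4N).$$
Choose uniformly random orthonormal vectors $\mathbf z_1,\dots,\mathbf z_N$ and independent uniform *owners* $I_1,\dots,I_N\in\{1,\dots,f\}$. For $j\ge1$, write $y_j=\langle\mathbf z_j,\mathbf w\rangle$ and define
$$\phi_j(\mathbf w)=\tfrac L8(y_{j-1}-y_j-\zeta)_+^2,\qquad F_i=\sum_{j:\,I_j=i}\phi_j.$$
Each $F_i$ is convex. It is $L$-smooth because the first-difference operator has norm at most 2.

The minimum of $F$ is 0, attained at $y_0\sum_j\mathbf z_j$, which has norm $R$. If $y_N<\zeta/2$, then $\sum_j(y_{j-1}-y_j-\zeta)\ge y_0/2$. In that case, the Cauchy–Schwarz inequality gives
$$F(\mathbf w)\ge\frac{LR^2}{32fN^2}\ge2\varepsilon.\tag{13}$$

Suppose that $W\le N(q+1)f/32$. We show that the protocol fails with probability at least $3/4$.

**An idealized run.** Divide the run into stages $1,\dots,N$. During stage $j$, all reports are computed from the links $\phi_1,\dots,\phi_{j-1}$ only. The stage ends with its first round in which more than $q$ workers hold file $I_j$. The reports of that round also include $\phi_j$.

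Call a stage *cheap* if it ends after at most $(q+1)f/16$ evaluations. Until stage $j$ ends, its requests do not depend on $I_j$. Within this budget, at most $f/16$ files can be given to more than $q$ workers. So each stage is cheap with probability at most $1/16$. If all $N$ stages end, at least $N/2$ of them are cheap. By Markov's inequality, this has probability at most $1/8$.

Any query or output issued before stage $j$ ends is determined by the coins, the owners and $\mathbf z_1,\dots,\mathbf z_{j-1}$. Given these, $\mathbf z_j$ is a uniform unit vector in a space of dimension at least $d-N$. Such a point therefore has $|y_j|\ge\zeta/2$ with probability at most $4R^2/(\zeta^2(d-N))$.

Take a union bound over the $N$ values of $j$ and the at most $W+1$ points. For large $d$, with probability at least $7/8$, every point issued in a stage $j$ satisfies $|y_{j'}|<\zeta/2$ for all $j'\ge j$. Call this event $\mathcal G$.

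**The attack.** In stage $j$, whenever at most $q$ workers hold file $I_j$, the adversary corrupts them and omits $\phi_j$ from their reports. On $\mathcal G$, all links after $\phi_j$ vanish near every point queried in stage $j$. The real run thus coincides with the idealized one.

With probability at least $3/4$, the event $\mathcal G$ holds and stage $N$ has not ended. The output then has $y_N<\zeta/2$, and it fails by (13). Consequently,
$$W>\frac{N(q+1)f}{32}\ge\frac{q+1}{512}\sqrt{\frac{fLR^2}\varepsilon}.\qquad∎$$
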